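\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{A Particle-Hole Duality for the Dotsenko-Fateev Integrand\\ at Rational Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dotsenko-Fateev integrand is the Boltzmann factor of a log-gas whose two oppositely charged species are separated by walls. At rational coupling $p/q$ we keep every $q$-th particle of one species, in any residue class, and every $p$-th particle of the other, counted from infinity, and we integrate out the rest. We prove that the result is proportional to the corresponding marginal of a gas at coupling $q/p$, provided that both marginals are finite. Vacancies next to a wall in one gas become particles behind that wall in the other. This gives (i) the joint law of any residue class modulo $q$ of eigenvalues in the Jacobi ensemble of Dyson index $2p/q$ as a marginal of a Dotsenko-Fateev gas, and (ii) a symmetry exchanging the two species in the Laguerre-type integrands met in the Calogero-Sutherland model. Both applications require at least $q$ particles of the first species, and exponents in an explicit interval.
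\end{abstract}

\section{The Dotsenko-Fateev Gas with Two Walls}

\subsection{Background}

Integrals over two sets of variables, coupled through an inverse square, occur in chaotic scattering \cite{VWZ} and in the dynamics of the Calogero-Sutherland model \cite{Ha}. Forrester \& Zuk \cite{FZ} related both problems to the integral of Dotsenko \& Fateev (DF) \cite{DF}, whose integrand is
\begin{equation}
f=\prod_{i=1}^n |t_i|^{-\alpha/\rho}|1-t_i|^{-\beta/\rho}
\prod_{j=1}^m\tau_j^{\alpha}(1-\tau_j)^{\beta}\cdot
\frac{\prod_{i<i'}|t_i-t_{i'}|^{2/\rho}\prod_{j<j'}|\tau_j-\tau_{j'}|^{2\rho}}
{\prod_{i,j}(t_i-\tau_j)^2}\;.
\label{f}
\end{equation}
In their work $0<\tau_j<1<t_i$, and $f$ serves to evaluate averages. But $f$ is positive, and for $n=0$ it is the eigenvalue density of the Jacobi ensemble with Dyson index $2\rho$ \cite{KN}. One may therefore ask whether it still describes eigenvalues when $n>0$, and what the variables $t_i$ then stand for. We shall find that, at rational $\rho$, they stand for particles that are missing from a second gas, of coupling $1/\rho$.

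The closest earlier results concern decimation. Alternate eigenvalues of certain orthogonal ensembles form a symplectic ensemble \cite{MD,FR}. Forrester \cite{F09} proved more generally that, in the Jacobi ensemble of index $2/q$ and size $(K+1)q-1$, the eigenvalues labelled $q,2q,\ldots,Kq$ form a Jacobi ensemble of index $2q$. Ref.~\cite{F24} reviews the subject. For general exponents, this identity needs a particular size and a particular residue class, so that exactly $q-1$ eigenvalues are discarded at each end. Our concern is with the other sizes and classes, and with gases that contain both species from the outset. When $\rho$ is $1/2$ or $2$, the integrals below are determinants, and our identity is of the kind found by Dixon \cite{Dixon} between integrals of complementary dimensions (see also Ref.~\cite{Rains}). We claim no novelty for that case.

\subsection{The Duality}

Throughout, $p$ and $q$ are coprime positive integers, $\rho=p/q$, and $\alpha,\beta$ are real. We call $0$ and $1$ the walls. There are $m$ positive particles $0<\tau_1<\cdots<\tau_m<1$ and $n=n_0+n_1$ ordered negative particles $t_i$, of which $n_0$ lie in $(-\infty,0)$ and $n_1$ in $(1,\infty)$. The case of Ref.~\cite{FZ} is $n_0=0$. Write
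\begin{equation}
m=s_0+1+(K-1)q+s_1\;,\qquad n_i=K_ip+k_i\quad(i=0,1)\;,
\label{numbers}
\end{equation}
with integers $K\ge1$, $K_i\ge0$, $0\le s_i\le q-1$ and $0\le k_i\le p-1$.

We keep the positive particles $x_j=\tau_{s_0+1+(j-1)q}$, $j=1,\ldots,K$. On each half-line we keep the $p$-th, $2p$-th, \ldots\ negative particles counted from infinity, and denote these collectively by $y$. Let $Z(x,y)$ be the integral of $f$ over all the other particles. Thus $s_i$ positive and $k_i$ negative integration variables are adjacent to the wall $i$.

The dual gas has $p$ and $q$ interchanged, the same $K,K_0,K_1$, and
\begin{equation}
\tilde s_i=p-1-k_i\;,\qquad \tilde k_i=q-1-s_i\;,\qquad
\tilde\alpha+2=\frac{\alpha+2}{\rho}\;,\qquad
\tilde\beta+2=\frac{\beta+2}{\rho}\;.
\label{dual}
\end{equation}
Its coupling is $1/\rho$, and its marginal $\tilde Z(x,y)$ retains every $p$-th positive and every $q$-th negative particle. Taking the dual twice restores the original gas.

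\medskip\noindent{\bf Theorem.} {\it If the integrals $Z$ and $\tilde Z$ both converge, then
\begin{equation}
Z(x,y)=C\,\tilde Z(x,y)\;,
\label{main}
\end{equation}
where $C>0$ does not depend on $x$ or $y$. In particular, if both gases have finite total mass, their retained particles have the same joint law.}
\medskip

The hypotheses are explicit. Put
\begin{equation}
b_0=q(\alpha+1)-p\;,\qquad b_1=q(\beta+1)-p\;,\qquad
\Delta=b_0+b_1+2(mp-nq)\;.
\end{equation}
We show below that $Z$ converges if and only if, for $i=0,1$,
\begin{equation}
(jp-kq)(jp-kq+b_i)>0\qquad
(0\le j\le s_i,\ \ 0\le k\le k_i,\ \ j+k>0)\;,
\label{wall}
\end{equation}
and also $\Delta>-p$ if some integration variable has unbounded range. For the total mass, $(s_i,k_i)$ is replaced by $(m,n_i)$. Eq.~(\ref{dual}) gives $\tilde b_i=b_i$ and $\tilde\Delta=\Delta+2(p-q)$. The integers $jp-kq$ in Eq.~(\ref{wall}) are non-zero, so Eq.~(\ref{main}) holds whenever
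\begin{equation}
|b_0|<1\;,\qquad |b_1|<1\;,\qquad \Delta>\max(-p,\,q-2p)\;.
\label{window}
\end{equation}
If moreover $n_0,n_1<p$, then both total masses are finite.

The proof uses two standard tools of the Coulomb gas formalism, namely contour deformations \cite{DF,FW} and screened vertex operators \cite{Felder}. A cancellation at roots of unity enters as it does in Ref.~\cite{F09}. The difficulty is that $Z$ is in general a sum of several conformal blocks. We shall characterize it, without computing the coefficients, by the blocks that can occur in its expansions at the two walls.

\subsection{Charges and Convergence}
\label{sec:conv}

Let us set
\begin{equation}
e_+=\sqrt\rho\;,\qquad e_-=-1/\sqrt\rho\;,\qquad Q=e_++e_-\;,\qquad h(e)=e(e-Q)\;.
\end{equation}
Then $h(e_\pm)=1$, and rationality of $\rho$ takes the form
\begin{equation}
qe_++pe_-=0\;.
\label{neutral}
\end{equation}
Give the particles the charges $e_\pm$, and the walls the charges $\alpha/(2e_+)$ and $\beta/(2e_+)$. Then $f$ is the product of $|u-u'|^{2ee'}$ over all pairs of points $u,u'$, with charges $e,e'$.

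We call the walls and the retained particles the {\it fixed points}, and from now on allow them arbitrary real charges. The symbol $Z$ denotes the integral of the same product, pairs of fixed points included. The dual gas has $\tilde e_\pm=-e_\mp$ and $\tilde Q=-Q$. In it, a fixed point of charge $e$ is given the charge
\begin{equation}
\tilde e=e-Q\;,\qquad\mbox{so that}\qquad \tilde h(\tilde e)=h(e)\;.
\label{shift}
\end{equation}
This sends $e_\pm$ to $\tilde e_\pm$, and agrees with Eq.~(\ref{dual}) at the walls. We shall prove Eq.~(\ref{main}) for all real charges at which both sides converge.

Convergence is decided by power counting (see Ref.~\cite{Sussman} for a general treatment). Suppose that $j$ positive and $k$ negative variables approach a fixed point of charge $e$, and put $a=2ee_+$ and $b=q(a+1)-p$. Including the measure, their degree of homogeneity is
\begin{equation}
\begin{split}
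c_{jk}&=j(1+a)+j(j-1)\rho+k(1-a/\rho)+k(k-1)/\rho-2jk\\
&=(jp-kq)(jp-kq+b)/(pq)\;.
\end{split}
\label{cjk}
\end{equation}
Order the distances of the nearby variables from the point as $d_1<d_2<\cdots$. The separation of two variables of opposite sign is comparable to the larger distance. For equal signs it is at most twice the larger distance, and its exponent is positive. The integrand is therefore bounded by a multiple of a monomial in the ratios $d_l/d_{l+1}$. With respect to logarithmic measure, the exponent of $d_l/d_{l+1}$ is the $c_{jk}$ of the $l$ nearest variables. A matching lower bound holds where all the ratios are below $1/2$. Hence the integral converges at the point exactly when all the relevant $c_{jk}$ are positive.

If $k$ negative variables tend to infinity, the degree is $k[2e_-(\Gamma-e_-)+1-(k-1)e_-^2]$, where $\Gamma$ is the sum of all charges, fixed and moving. This is negative for every $k\ge1$ exactly when
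\begin{equation}
2e_-(\Gamma-e_-)<-1\;.
\label{infinity}
\end{equation}
For the original charges this reads $\Delta>-p$, and the criterion stated after the Theorem follows.

All these inequalities are affine in the fixed charges. The charges for which both $Z$ and $\tilde Z$ converge therefore form an open convex set, on which both are real analytic by dominated convergence.

They are also real analytic in $(x,y)$, on the convex set of ordered positions. To see this, map each integration range affinely onto $(0,1)$, or isometrically onto $(0,\infty)$. Every separation becomes a non-negative combination of $1$ and the gaps between consecutive fixed points. Under a small complex change of the gaps it stays in the right half-plane, and its modulus changes by a bounded factor, so dominated convergence applies again.

Until the last step of the proof, we restrict the charges as follows:
\begin{itemize}
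\item at the walls, $|b_0|<1$ and $|b_1|<1$;
\item the charges at $x_2,\ldots,x_K$ are close to $e_+$, and those at $y$ are close to $e_-$;
\item the charge $g$ at $x_1$ is large and positive, and avoids a countable set that will emerge below.
\end{itemize}
The dual charges then obey restrictions of the same form.

\subsection{Deformation of Contours}
\label{sec:moves}

A {\it diagram} $D$ assigns to each integration variable an oriented, piecewise smooth, simple arc or loop on the Riemann sphere. The ends lie at fixed points or at $\infty$. Otherwise the arcs avoid these points and each other, and at a common end their tangent directions are distinct. The product of the open arcs is simply connected, so we may choose on it a branch of $\prod(u-u')^{2ee'}$. We write $\langle D\rangle$ for the integral. Another choice of branch multiplies it by a phase.

We call $D$ {\it admissible} if
\begin{itemize}
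\item positive arcs end only at the walls or the points $x$;
\item negative arcs end only at the walls, the points $y$, or $\infty$;
\item each wall is met by fewer than $q$ positive arcs, or by fewer than $p$ negative arcs.
\end{itemize}
The last condition ensures that $|jp-kq|\ge1>|b_i|$ in Eq.~(\ref{cjk}), while Eq.~(\ref{infinity}) holds because $g$ is large. By the same power counting, every admissible diagram converges absolutely. We may therefore transform admissible diagrams by working on one or two variables, with the others held fixed. Three operations are needed.

\medskip\noindent{\it (i) Splitting.} Suppose that an arc, together with a chain of new arcs of the same sign, bounds a simply connected region free of other arcs, of fixed points and of $\infty$. Then $\langle D\rangle$ is the sum of the diagrams in which the arc is replaced by one link of the chain, provided that these are admissible. This is Cauchy's theorem in one variable. The corners contribute nothing, since the power singularities there are integrable. A chain with one link simply moves the arc.

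\medskip\noindent{\it (ii) Exchange.} Suppose that a positive and a negative arc run side by side, with the same ends at the walls and with nothing between them. Then they may be interchanged. Indeed, in their variables $w,t$ the integrand is $\psi(w)\phi(t)(w-t)^{-2}$, where $\psi'/\psi=-\rho\,\phi'/\phi$. Moving the $w$-arc to the other side of the $t$-arc changes the integral by $\pm2\pi i$ times
\begin{equation}
\int\psi'(t)\phi(t)\,dt=\frac{\rho}{\rho-1}\int(\psi\phi)'(t)\,dt=0\;.
\label{exchange}
\end{equation}
Here $\rho\ne1$, because integration variables of both signs occur only if $p,q\ge2$. The boundary terms are absent because $\psi\phi$ vanishes at a wall with the exponent $a(1-1/\rho)=c_{11}>0$.

\medskip\noindent{\it (iii) Merging.} The fixed points and $\infty$ divide the projective real line into segments. Suppose that every arc runs alongside one segment, the positive ones within $[0,1]$ and the negative ones outside. We flatten the arcs onto the segments. The bound of Section~\ref{sec:conv} is uniform in this limit, since only arcs of equal sign approach each other. Within a bundle of $k$ arcs, each inversion of the order of two variables, relative to the stacking order, gives the phase $\zeta=\exp(2\pi ie_\pm^2)$. Summing over the orderings, we obtain the ordered real integral, multiplied by an overall phase and by the factor
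\begin{equation}
\prod_{l=1}^k(1+\zeta+\cdots+\zeta^{l-1})
\label{qfact}
\end{equation}
for each bundle. If positive arcs are present, then $q\ge2$ and their $\zeta$ is a primitive $q$-th root of unity. The factor is then non-zero for $k<q$ and zero for $k\ge q$. For negative arcs the same holds with $p$ in place of $q$.

\medskip
As $(x,y)$ varies in a small ball, all diagrams and branches can be carried along continuously. The phases produced by these operations are then independent of $(x,y)$.

\subsection{The Method of Felder}
\label{sec:felder}

We next construct diagrams which equal single conformal blocks, following Ref.~\cite{Felder}. List the $L$ fixed points in one of the two orders
\begin{equation}
\mbox{order 0:}\quad x_1,\ldots,x_K,\,0,\,1,\,y\;;\qquad
\mbox{order 1:}\quad x_1,\ldots,x_K,\,1,\,0,\,y\;.
\end{equation}
The points $y$ are listed outwards, first on one half-line and then on the other. Let $z_j$ be the position of the $j$-th point relative to $x_1$, and $e_j$ its charge, so that $z_1=0$ and $e_1=g$. For order $i$ we work in the non-empty open set $U_i$ of positions where $|z_j|<|z_{j+1}|/5$ for all $j$.

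For $0\le\sigma<q$ and $0\le\nu<p$, fix a family ${\cal C}_{\sigma\nu}$ of nested loops based at $1$, with distinct tangents there. The loops are star-shaped about $0$ and lie in $1/2<|w|<2$. The inner $\sigma$ are positive and the outer $\nu$ are negative. To each point $j\ge2$ we attach the loops $x_1+z_j{\cal C}_{\sigma_j\nu_j}$, where
\begin{equation}
(\sigma_j,\nu_j)=
\begin{cases}
(q-1,\,0)&\mbox{at }x_2,\ldots,x_K\;,\\
(\sigma,\,\nu)&\mbox{at the wall }0\;,\\
(S-\sigma,\,N-\nu)&\mbox{at the wall }1\;,\\
(0,\,p-1)&\mbox{at the points }y\;.
\end{cases}
\label{loops}
\end{equation}
Here $S=s_0+s_1$ and $N=k_0+k_1$, and $\kappa=(\sigma,\nu)$ ranges over
\begin{equation}
R=\{(\sigma,\nu):\ \sigma,\,S-\sigma\in\{0,\ldots,q-1\},\ \ \nu,\,N-\nu\in\{0,\ldots,p-1\}\}\;.
\end{equation}
This defines an admissible diagram $D^i_\kappa$ for each order $i$. The total charge of the first $j$ points and their loops is $\gamma_j$, where
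\begin{equation}
\gamma_1=g\;,\qquad \gamma_j=\gamma_{j-1}+e_j+\sigma_je_++\nu_je_-\;.
\label{gamma}
\end{equation}

We use the following standard facts \cite{Felder,KR}. Let ${\cal F}_\gamma$ be the Fock space of oscillators $[a_k,a_l]=2k\delta_{k+l,0}$, with $a_0=2\gamma$ and vacuum $|\gamma\rangle$. The operators
\begin{equation}
{\sf L}_l=\tfrac14\sum_k{:}a_{l-k}a_k{:}-\tfrac12Q(l+1)a_l
\end{equation}
represent the Virasoro algebra, with central charge $1-6Q^2$ and highest weight $h(\gamma)$. For points $w_r$ with charges $\epsilon_r$, the vertex operator
\begin{equation}
V=\prod_rw_r^{2\gamma\epsilon_r}\prod_{r<r'}(w_r-w_{r'})^{2\epsilon_r\epsilon_{r'}}
\exp\Bigl(\sum_{l>0}\frac{a_{-l}}{l}\sum_r\epsilon_rw_r^l\Bigr)
\exp\Bigl(-\sum_{l>0}\frac{a_l}{l}\sum_r\epsilon_rw_r^{-l}\Bigr)\;,
\label{V}
\end{equation}
regarded as a map from ${\cal F}_\gamma$ to the completion of ${\cal F}_{\gamma+\sum\epsilon_r}$, satisfies
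\begin{equation}
[{\sf L}_l,V]=\sum_r\bigl(w_r^{l+1}\partial_r+(l+1)h(\epsilon_r)w_r^l\bigr)V\;.
\label{LV}
\end{equation}
Its matrix elements are Laurent polynomials times the scalar prefactor. Finally, by the Kac determinant formula, a Verma module of given central charge is irreducible unless its weight lies in a countable set. We choose $g$ so that every $h(\gamma_j)$ avoids this set. Each ${\cal F}_{\gamma_j}$ then contains an irreducible Verma module, and equals it because the graded dimensions agree.

Take $\gamma=\gamma_{j-1}$, $w_0=1$ and $\epsilon_0=e_j$, and integrate the other variables of $V$, with charges $e_\pm$, over ${\cal C}_{\sigma_j\nu_j}$. Call the result $\Phi_j$. Since $h(e_\pm)=1$, Eq.~(\ref{LV}) gives
\begin{equation}
[{\sf L}_l-{\sf L}_0,V]=l\,h(e_j)V+\sum_{r\ge1}\partial_r\bigl[(w_r^{l+1}-w_r)V\bigr]\;.
\end{equation}
On the loops, $|w_r^{l+1}-w_r|$ is bounded by a multiple of $|w_r-1|$, and hence of every $|w_r-w_{r'}|$. The matrix elements of each total derivative are thus bounded by multiples of the prefactor, and are integrable. Each one integrates to zero in $w_r$, because the exponent of $w_r-1$ in $V$ exceeds $-1$. Consequently,
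\begin{equation}
[{\sf L}_l-{\sf L}_0,\Phi_j]=l\,h(e_j)\Phi_j\qquad(l\in\mathbb Z)\;.
\label{ward}
\end{equation}

This relation determines $\Phi_j$ from the number $C_j=\langle\gamma_j|\Phi_j|\gamma_{j-1}\rangle$. Indeed, in terms of the non-degenerate contravariant form, and for vectors $u,v$ with ${\sf L}_0$-eigenvalues $h_u,h_v$, it says that
\begin{equation}
({\sf L}_{-l}u,\Phi_jv)=(u,\Phi_j{\sf L}_lv)+\bigl(h_u-h_v+l\,h(e_j)\bigr)(u,\Phi_jv)\;.
\end{equation}
Positive $l$ reduce $u$ to the vacuum, and negative $l$ then do the same for $v$.

We also need $C_j\ne0$. This number is a diagram with just two fixed points, $0$ and $1$, of charges $\gamma_{j-1}$ and $e_j$. As $\gamma_{j-1}$ is large, we may split its positive loops, innermost first, into two arcs along $[0,1]$. Likewise we split its negative loops, outermost first, into two arcs along $[1,\infty]$. At each step the two terms are the same diagram, up to relabelling, orientation and branch. The value of $\arg w$ differs between them by $2\pi$, and the other phases do not involve $\gamma_{j-1}$. Each step therefore gives a phase times
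\begin{equation}
1-\omega\exp(4\pi i\gamma_{j-1}e_\pm)\;,
\end{equation}
with $\omega$ independent of $g$. We exclude the discrete set of $g$ for which one of these factors vanishes. Merging then gives a non-zero multiple of a positive integral, since $\sigma_j<q$ and $\nu_j<p$. Hence $C_j\ne0$.

In $D^i_\kappa$, different families of loops lie in disjoint annuli about $x_1$. Measuring positions from $x_1$, we expand their mutual factors by means of
\begin{equation}
(1-w/w')^{2\epsilon\epsilon'}=\exp\Bigl(-2\epsilon\epsilon'\sum_{l>0}\frac{(w/w')^l}{l}\Bigr)\;.
\end{equation}
The expansion converges uniformly, as $|w/w'|<4/5$, and it is exactly the contraction of the exponentials in Eq.~(\ref{V}). After scaling the $j$-th family by $z_j$ and integrating term by term, we find that $\langle D^i_\kappa\rangle$ is a phase times $C_2\cdots C_L\,{\cal B}^i_\kappa$, where
\begin{equation}
\begin{split}
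{\cal B}^i_\kappa={}&\prod_{j=2}^L|z_j|^{h(\gamma_j)-h(\gamma_{j-1})-h(e_j)}\\
&\cdot\sum_{d_2,\ldots,d_{L-1}\ge0}
\frac{\langle\gamma_L|\Phi_L\Pi_{d_{L-1}}\Phi_{L-1}\cdots\Pi_{d_2}\Phi_2|\gamma_1\rangle}{C_2\cdots C_L}
\prod_{j=2}^{L-1}\Bigl(\frac{z_j}{z_{j+1}}\Bigr)^{d_j}
\end{split}
\label{block}
\end{equation}
and $\Pi_d$ projects onto level $d$. By the uniqueness just established, this conformal block depends on the parameters only through $Q^2$ and the weights $h(e_j)$ and $h(\gamma_j)$. Two consequences will be needed.

First, for each $i$ the functions ${\cal B}^i_\kappa$, $\kappa\in R$, are linearly independent. The numbers $\sigma e_++\nu e_-=(\sigma p-\nu q)/\sqrt{pq}$ are distinct, and $h(\gamma)-h(\gamma')=(\gamma-\gamma')(\gamma+\gamma'-Q)$. For large $g$, the weights $h(\gamma_{K+1})$ belonging to different $\kappa$ are therefore distinct. So the blocks have different leading powers as $z_{K+1}/z_{K+2}\to0$, the other ratios being small and fixed.

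Secondly, the two gases have the same blocks. The map
\begin{equation}
\kappa=(\sigma,\nu)\ \mapsto\ \tilde\kappa=(p-1-\nu,\ q-1-\sigma)
\label{kappa}
\end{equation}
is a bijection from $R$ onto the dual index set $\tilde R$. The same formula takes every line of Eq.~(\ref{loops}) to its dual counterpart. By Eqs.~(\ref{neutral}) and (\ref{shift}), the dual increment in Eq.~(\ref{gamma}) is
\begin{equation}
e_j-Q-(p-1-\nu_j)e_--(q-1-\sigma_j)e_+=e_j+\sigma_je_++\nu_je_-\;.
\end{equation}
Thus $\tilde\gamma_j=\gamma_j-Q$ for all $j$, and all the weights agree. Excluding also the exceptional values of $g$ for the dual gas, we have
\begin{equation}
\tilde{\cal B}^i_{\tilde\kappa}={\cal B}^i_\kappa\quad\mbox{on }U_i\;.
\label{same}
\end{equation}

\subsection{Two Triangular Expansions}

For $\kappa=(\sigma,\nu)\in R$, let $Z_\kappa$ be the real integral $Z$ with $(s_0,k_0)=(\sigma,\nu)$ and $(s_1,k_1)=(S-\sigma,N-\nu)$. Order $R$ partially by
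\begin{equation}
(\sigma',\nu')\succeq(\sigma,\nu)\quad\Longleftrightarrow\quad
\sigma'\ge\sigma\ \mbox{ and }\ \nu'\le\nu\;.
\end{equation}
We claim that, with coefficients independent of $(x,y)$,
\begin{equation}
{\cal B}^0_\kappa\in\spn\{Z_{\kappa'}:\kappa'\succeq\kappa\}\;,\qquad
{\cal B}^1_\kappa\in\spn\{Z_{\kappa'}:\kappa'\preceq\kappa\}\;,
\label{tri}
\end{equation}
on small balls in $U_0$ and $U_1$, respectively.

Let $T_+=[x_1,x_K]$. Let $T_-$ be the smallest closed interval of the projective line which avoids $[0,1]$ and contains $\infty$ and all the points $y$. They consist of $K-1$ and $K_0+K_1$ segments, and either may be a single point. The four remaining segments are called $I_i^\pm$, where $I_i^\pm$ joins the wall $i$ to $T_\pm$. We transform $D^0_\kappa$ in four steps, each applied to every term produced so far.

\begin{enumerate}
\item Split the loops based at $x_2,\ldots,x_K$, innermost first, into arcs along $T_+$. Continue with the positive loops at $0$, which give arcs along $I_0^+\cup T_+$. Similarly, split the loops at the points $y$, outermost first, into arcs along $T_-$. Continue with the negative loops at $1$, which give arcs along $I_1^-\cup T_-$. There remain the $\nu$ negative loops at $0$, which surround $T_+$, and outside them the $S-\sigma$ positive loops at $1$.

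\item Treat the positive loops at $1$ in turn, innermost first. Split the loop at $0$ into an upper and a lower arc joining the walls. Lower arcs are left in place. An upper arc is split again, into a loop at $0$ lying just outside the negative loops, and a lower arc lying above the earlier lower arcs. Exchange this new loop with each negative loop at $0$, and then split it into arcs along $I_0^+\cup T_+$.

\item Treat the negative loops at $0$ in turn, outermost first. Split the loop at $1$ into an upper and a lower arc joining the walls. Exchange the lower one with each positive lower arc. Either negative arc now has no obstacle between itself and $\infty$. Split it into arcs along $I_0^-\cup T_-\cup I_1^-$.

\item Split the positive lower arcs, uppermost first, into arcs along $I_0^+\cup T_+\cup I_1^+$.
\end{enumerate}

At every stage, at most $\nu<p$ negative arcs meet the wall $0$, and at most $S-\sigma<q$ positive arcs meet the wall $1$. All the diagrams are therefore admissible.

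We now merge. By Eq.~(\ref{qfact}), a term survives only if no segment carries $q$ or more positive arcs, or $p$ or more negative arcs. The loops at $x_2,\ldots,x_K$ have already supplied $(K-1)(q-1)$ arcs to $T_+$. In a surviving term each segment of $T_+$ thus has exactly $q-1$ arcs, and receives none from elsewhere. It follows that the $\sigma$ positive loops at $0$ have all gone to $I_0^+$. In the same way each segment of $T_-$ has exactly $p-1$ arcs, and the $N-\nu$ negative loops at $1$ have all gone to $I_1^-$. The term is therefore a multiple of some $Z_{\kappa'}$ with $\kappa'\in R$, $\sigma'\ge\sigma$ and $\nu'\le\nu$. This proves the first half of Eq.~(\ref{tri}). The same four steps, with the walls interchanged, apply to $D^1_\kappa$ and prove the second half.

Since the $Z_\kappa$ are real analytic, Eq.~(\ref{tri}) continues each block uniquely to all ordered $(x,y)$. Linear independence and Eq.~(\ref{same}) persist under this continuation. The $|R|$ independent functions ${\cal B}^0_\kappa$ lie in the span of the $|R|$ functions $Z_\kappa$, so the latter are independent too. A comparison of dimensions now gives
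\begin{equation}
\begin{split}
\spn\{{\cal B}^0_{\kappa'}:\kappa'\succeq\kappa\}&=\spn\{Z_{\kappa'}:\kappa'\succeq\kappa\}\;,\\
\spn\{{\cal B}^1_{\kappa'}:\kappa'\preceq\kappa\}&=\spn\{Z_{\kappa'}:\kappa'\preceq\kappa\}\;.
\end{split}
\end{equation}
Taking the intersection, we obtain
\begin{equation}
\mathbb C\,Z_\kappa=\spn\{{\cal B}^0_{\kappa'}:\kappa'\succeq\kappa\}
\ \cap\ \spn\{{\cal B}^1_{\kappa'}:\kappa'\preceq\kappa\}\;.
\label{char}
\end{equation}
The bijection (\ref{kappa}) is an isomorphism of partial orders. By Eq.~(\ref{same}), the right-hand side of Eq.~(\ref{char}) is therefore unchanged on passing to the dual gas. Hence $Z_\kappa$ and $\tilde Z_{\tilde\kappa}$ are proportional.

It remains to lift the restrictions on the charges. Proportionality means that
\begin{equation}
Z(x,y)\,\tilde Z(x',y')=Z(x',y')\,\tilde Z(x,y)
\label{cross}
\end{equation}
for any two sets of positions. By continuity this holds also at the excluded values of $g$, and so on a non-empty open set of charges. By analyticity it holds throughout the convex set where both integrals converge. Both integrals are positive, so $C>0$ in Eq.~(\ref{main}). This completes the proof of the Theorem.

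\section{Jacobi Ensembles and the Calogero-Sutherland Model}

We now return to the original charges. When one of the two gases has no negative particles, the Theorem is a statement about eigenvalues. When both have them, it applies even to the resonant integrands of Ref.~\cite{FZ}, whose total mass is infinite.

\subsection{Residue Classes of Eigenvalues}

Take $n=0$ and $m\ge q$, so that $\tau_1<\cdots<\tau_m$ are the eigenvalues of a Jacobi ensemble of index $2p/q$. Suppose that
\begin{equation}
|\alpha+1-\rho|<1/q\;,\qquad|\beta+1-\rho|<1/q\;.
\label{jacwin}
\end{equation}
Then $\Delta>2pq-2$, and Eq.~(\ref{window}) holds. Choose any $r\in\{1,\ldots,q\}$ and write $m=r+(K-1)q+s$ with $0\le s<q$. The Theorem gives
\begin{equation}
(\tau_r,\tau_{r+q},\ldots,\tau_{r+(K-1)q})\ \stackrel{\rm law}{=}\
(\tilde\tau_p,\tilde\tau_{2p},\ldots,\tilde\tau_{Kp})\;.
\label{residue}
\end{equation}
The right-hand side refers to the DF gas of coupling $q/p$ with $(K+1)p-1$ positive particles, $q-r$ negative particles in $(-\infty,0)$, and $q-1-s$ negative particles in $(1,\infty)$. Thus each eigenvalue that an end group lacks, out of a full set of $q-1$, appears as one opposite charge behind the wall. The choice $r=1$ includes the smallest eigenvalue.

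At a wall with no charge behind it, the condition in Eq.~(\ref{jacwin}) can be weakened to the requirement that the exponent and its dual both exceed $-1$. This happens at both walls only when $r=q$ and $s=q-1$. In that degenerate case $R$ has one element and both gases are Jacobi ensembles; for $p=1$ we recover the identity of Ref.~\cite{F09}.

For $p=1$ and any $r,s$, all the dual positive particles are retained. The density of the eigenvalues in Eq.~(\ref{residue}) is then proportional to
\begin{equation}
\prod_{j=1}^Kx_j^{\tilde\alpha}(1-x_j)^{\tilde\beta}\prod_{j<j'}(x_j-x_{j'})^{2q}
\int\prod_i dt_i\,|t_i|^{-\tilde\alpha/q}|1-t_i|^{-\tilde\beta/q}\,
\frac{\prod_{i<i'}|t_i-t_{i'}|^{2/q}}{\prod_{i,j}(t_i-x_j)^2}\;,
\label{explicit}
\end{equation}
where $\tilde\alpha=q(\alpha+2)-2$ and $\tilde\beta=q(\beta+2)-2$. The $m-K$ original integrations have been replaced by at most $2q-2$, however large $m$ is.

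As a check, take $q=m=r=2$. The density of the larger eigenvalue, computed directly, and the expression (\ref{explicit}) are proportional to $x^{2\alpha+2}$ times
\begin{equation}
(1-x)^\beta\,{}_2F_1(-\beta,\alpha+1;\alpha+3;x)\quad\mbox{and}\quad
(1-x)^{2\beta+2}\,{}_2F_1(\alpha+\beta+3,2;\alpha+3;x)\;,
\end{equation}
respectively. These agree by Euler's transformation.

Read in the other direction, the Theorem answers our opening question. Let $\rho=p$ be an integer, $n_0=0$, $m\ge1$ and $\alpha,\beta>p-2$, and suppose that the DF integral converges. Convergence forces $n<p$, by the criterion of Section~\ref{sec:conv}. The variables $\tau_1,\ldots,\tau_m$ in Eq.~(\ref{f}) are then distributed as the eigenvalues labelled $p,2p,\ldots,mp$ of the Jacobi ensemble with index $2/p$, exponents $\tilde\alpha,\tilde\beta$, and size $(m+1)p-1-n$. Each variable $t_i$ lowers the size of the matrix by one.

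\subsection{The Laguerre Limit}

The long-distance behaviour of Ha's correlator is governed \cite{FZ} by the weight
\begin{equation}
\prod_{i=1}^n\xi_i^{-\beta/\rho}e^{-\xi_i/\rho}\prod_{j=1}^m\eta_j^\beta e^{-\eta_j}\cdot
\frac{\prod_{i<i'}|\xi_i-\xi_{i'}|^{2/\rho}\prod_{j<j'}|\eta_j-\eta_{j'}|^{2\rho}}
{\prod_{i,j}(\xi_i+\eta_j)^2}\;,\qquad \xi_i,\eta_j>0\;,
\label{lag}
\end{equation}
at $n=p$, $m=q$ and $\beta=\rho-1$. The variables are scaled momenta of the two kinds of excitation. We consider any $m\ge q$ and $n\ge0$, with $|\beta+1-\rho|<1/q$. Keep every $p$-th $\xi$ and every $q$-th $\eta$, counted from the largest, and let $W_{nm}(\xi,\eta;\beta)$ be the resulting marginal density.

Write $m=Kq+s$ and $n=K'p+k$, with $0\le s<q$ and $0\le k<p$. We apply the Theorem with $n_0=0$ and $s_0=q-1$. Neither gas has negative particles at the wall $0$, so both marginals converge for all large $\alpha$. In both gases we put $\tau=1-\eta/\alpha$ and $t=1+\xi/\alpha$, remove the overall power of $\alpha$, and let $\alpha\to\infty$. For $\alpha\ge\alpha_0$ and $\eta<\alpha$,
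\begin{equation}
(1-\eta/\alpha)^\alpha\le e^{-\eta}\;,\qquad
(1+\xi/\alpha)^{-\alpha}\le(1+\xi/\alpha_0)^{-\alpha_0}\;.
\end{equation}
With $\alpha_0$ large, these bounds give dominated convergence. They do so for the dual gas as well, because $\tilde\alpha/\alpha\to1/\rho$.

The first weight tends to Eq.~(\ref{lag}). The dual weight tends to the same expression with the roles of $\xi$ and $\eta$ interchanged, and with $\beta$ replaced by $-\rho\tilde\beta=2\rho-2-\beta$. Passing to the limit in Eq.~(\ref{cross}), we obtain
\begin{equation}
W_{nm}(\xi,\eta;\beta)=C\,W_{n^*m^*}(\eta,\xi;\,2\rho-2-\beta)\;,
\label{ph}
\end{equation}
with a constant $C>0$ and
\begin{equation}
n^*=Kp+p-1-k\;,\qquad m^*=K'q+q-1-s\;.
\end{equation}

The coupling is now the same on both sides, and it is the two species that have been exchanged. Ha's exponent $\beta=\rho-1$ is the fixed point of the transformation. For his numbers $(n,m)=(p,q)$, the retained variables are the smallest $\xi$ and the smallest $\eta$. Their marginal density is finite although the total mass is not. By Eq.~(\ref{ph}), it is proportional to that of the median $\eta$ and the median $\xi$, in this order, in the gas with $(n,m)=(2p-1,2q-1)$.

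We close by noting what has not been treated. The negative particles were always counted from infinity, and the retained labels were always equally spaced. These two features make $T_-$ and $T_+$ full, which is what the proof of Eq.~(\ref{tri}) uses. We make no claim for other sets of labels, or for exponents at which either marginal diverges.

\end{document}
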